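# The Cost of Predictive State in General Value Function Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A General Value Function Network (GVFN) is a recurrent neural network (RNN) whose state components are constrained to be predictions. We ask how much this constraint can cost in an environment that a small RNN predicts exactly. We consider questions defined through a window of recent experience and through one another's answers, and we measure computation by Boolean circuit size. We first show that acyclic question networks can need exponential composition depth, whatever their width, precision or cumulants. With one self-loop and a nonlinear cumulant, two predictions with polynomially many bits always form a sufficient state. The remaining difficulty is to update this state. We prove that every such environment has a polynomial-size GVFN, which tracks its answers and can be restarted from them at the same tolerance, if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. Finally, assuming one-way functions secure against polynomial-size circuits, we give a time series on which even the correct answers to efficiently computable questions do not help an efficient predictor. To beat chance by a constant, the answers must occupy a number of bits proportional to the length of the sequence being predicted.

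## 1. Introduction

An agent in a partially observable environment needs a summary of its past that it can update on every step. RNNs leave the meaning of this summary unspecified. Predictive approaches require each component to answer a question about the future. Examples include Predictive State Representations (PSRs) (Littman, Sutton, & Singh, 2001), TD networks (Sutton & Tanner, 2004) and the GVFNs of Schlegel et al. (2021).

The constraint has a clear benefit: every state component gets its own learning target. Schlegel et al. prove that acyclic networks of questions have well-defined answers, under Lipschitz and contraction conditions, and they find that GVFNs can often be trained with one-step gradients. They also argue that general value functions (GVFs) are expressive enough for little to be lost. When a GVFN performs poorly, the proposed remedy is to discover better questions.

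Classical theory supports this view. A system with $S$ latent states has a PSR with at most $S$ predictions (Littman et al., 2001). An RNN with $n$ bits of memory, however, can have $2^n$ states, so this guarantee says little about how a GVFN compares with an RNN. In this work we ask: if a small RNN predicts an environment perfectly, is there always some choice of questions that gives a small GVFN?

We study *grounded* questions, which depend on recent experience and on other answers. The class includes the horizon, terminating and compositional questions of Schlegel et al. Our results separate three issues.

1. **Whether sufficient questions exist.** Acyclic networks can require depth $2^n$ where an RNN has size polynomial in $n$ (Theorem 1). If one nonlinear question may refer to itself, two questions always suffice (Theorem 2). Both results are unconditional.
2. **Whether the answers can be maintained.** Call a GVFN *faithful* if it tracks its answers to some tolerance, and still predicts well when restarted anywhere within that tolerance. Faithful GVFNs of polynomial size always exist if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$ (Theorem 3). This inclusion, which says that polynomial-space computations have polynomial-size circuits, is widely believed to be false.
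3. **Whether correct answers can be used.** Assuming one-way functions, the answers to efficiently computable questions can be no more useful to an efficient predictor than a compressed record of a random future (Theorem 4). This bound concerns average accuracy. It also covers networks in which a small part of the state is unconstrained.

The lower bounds hold for every choice of questions in the stated classes, so they apply to any discovery algorithm that searches those classes. They concern representation, and so they also apply to any training algorithm.

## 2. Problem Formulation

On each step the agent takes an action $a$ and receives an observation $o$. We call $x=(a,o)$ a *symbol*. A history $h$ is a sequence of symbols that has positive probability under uniformly random actions. We write $h\equiv h'$ if the two histories give the same distribution over future observations for every sequence of future actions.

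### 2.1 Environments with a Small RNN

An environment has a memory $z$, which is a bit string with initial value $z_0$, and is specified by two Boolean circuits. One computes the observation distribution $P(o\mid z,a)$ in binary. The other computes the next memory $g(z,x)$. The actions are all bit strings of a fixed length, and length zero gives a time series.

The stream consists of episodes of length $T$. A special observation $\bot$ occurs exactly on the last step of each episode and resets the memory to $z_0$.

The environment has *size* $N$ if $N$ bounds both circuit sizes, $\log_2T$, and the bit lengths of memories, actions, observations and probabilities. The memory is a function of the history, so $(g,P)$ is itself an RNN that predicts the environment exactly.

We use circuits to avoid fixing an architecture. A circuit can be written as a ReLU network of proportional size. Conversely, a network that uses fixed-point arithmetic and efficiently computable activations can be written as a circuit with polynomial overhead.

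### 2.2 Questions

Let $u(h)$ be the last $w$ symbols of $h$, padded at the start of the stream. We call $w\ge0$ the *window*. A network of $k$ questions has answers $V(h)\in\mathbb R^k$ that satisfy

$$
V^{(j)}(h)=\sum_{x=(a,o)}\pi_j(a\mid u)\,P(o\mid h,a)\Big[c_j\big(u,x,V(hx)\big)+\gamma_j(u,x)\,V^{(j)}(hx)\Big],\qquad u=u(h). \tag{1}
$$

Here $\pi_j$ is the policy, $c_j$ the cumulant and $\gamma_j\in[0,1]$ the continuation. The right-hand side is the Bellman network operator.

**Assumption 1 (Grounded Questions).** *The questions have the form (1), and iterating the Bellman network operator from zero converges pointwise to a fixed point $V$.*

We make this assumption throughout. The functions $\pi_j,c_j,\gamma_j$ are otherwise arbitrary. Schlegel et al. also permit cumulants to use separate summaries of the whole history. We exclude these, because a cumulant that reads the RNN's memory presupposes the state that the GVFN is meant to construct.

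**Lemma 1.** *If $h\equiv h'$ and $u(h)=u(h')$, then $V(h)=V(h')$.*

*Proof.* The zero function has this property. If $h,h'$ satisfy the hypothesis, then they have the same next-observation probabilities, and $hx,h'x$ satisfy the hypothesis for every possible $x$. The operator in (1) therefore preserves the property, and so does the limit. ∎

The questions are *sufficient* if $V(h)$ and $u(h)$ determine $P(\cdot\mid h,a)$ for every action $a$, and determine $V(hx)$ for every possible symbol $x$.

### 2.3 Networks that Answer the Questions

A GVFN stores $k$ fixed-point numbers of $b$ bits each. It has an initial state, an update circuit $f$, and a read-out circuit that estimates next-observation probabilities. Both circuits may also read the window. The *size* of the GVFN is $kb+w$ plus the sizes of these two circuits. We do not charge for the questions.

Let $s(h)$ be the state reached after history $h$. For a tolerance $\varepsilon\ge0$, let $\mathrm{Box}(h)$ be the set of representable states $s$ with $\|s-V(h)\|_\infty\le\varepsilon$. The GVFN is **faithful** if there is an $\varepsilon$ for which every history $h$ satisfies two conditions.

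- **Tracking.** $s(h)\in\mathrm{Box}(h)$.
- **Restarting.** If the network is restarted at $h$ from any state in $\mathrm{Box}(h)$, then along every possible continuation its read-out is within $1/3$ of the true probabilities.

Both conditions hold if the initial state is $\varepsilon$-accurate, $f$ preserves $\varepsilon$-accuracy, and the read-out is within $1/3$ on $\varepsilon$-accurate states. The tolerance may be as small as the designer likes. We call the GVFN *exact* if $\varepsilon=0$ and the read-out has no error.

The restarting condition makes the predictions responsible for the memory. Without it, we could set all cumulants to zero and run an arbitrary RNN in the digits below $\varepsilon$.

## 3. A Case Study with Short Episodes

We begin with a simple example. An RNN may keep different memories for two histories with the same future. By Lemma 1, a predictive state must merge them, and recognizing when to merge can be hard.

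Say that $h$ and $h_0$ *conflict* if there is a continuation $y$, possible after both, such that for some action an observation has probability one after $hy$ and zero after $h_0y$.

**Lemma 2.** *Consider a faithful GVFN and histories with $u(h)=u(h_0)$. If $h\equiv h_0$, then $s(h)\in\mathrm{Box}(h_0)$. If $h$ and $h_0$ conflict, then $s(h)\notin\mathrm{Box}(h_0)$.*

*Proof.* The first claim follows from tracking and Lemma 1. For the second, suppose that $s(h)\in\mathrm{Box}(h_0)$, and run the network from $s(h)$ along $y$. Restarting at $h_0$ makes the estimate for the conflicting observation at most $1/3$. Since $s(h)\in\mathrm{Box}(h)$, restarting at $h$ makes the same estimate at least $2/3$. ∎

For fixed $h_0$, membership in $\mathrm{Box}(h_0)$ is tested by $2k$ comparisons with constants. This takes a circuit of size $O(kb)$, however complicated the questions are.

**Proposition 1 (Short Episodes).** *Fix $w$. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, there is a family of time series, with episodes of length $w+4$, that has no faithful GVFNs of polynomial size and window at most $w$.*

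*Proof.* An episode first shows a uniformly random $\ell$-bit string $e$. We read $e$ as a Boolean formula in at most $\ell$ variables, with malformed strings denoting false. The episode continues with $w$ blanks, a uniformly random assignment, the value of $e$ on that assignment, and $\bot$. This environment has size $\mathrm{poly}(\ell)$.

Let $h_e$ be the history consisting of $e$ and the blanks, and fix an unsatisfiable $e_0$. If $e$ is unsatisfiable, then $h_e\equiv h_{e_0}$. Otherwise a satisfying assignment shows that the two histories conflict. By Lemma 2, running $f$ for $w+1$ steps and testing membership in $\mathrm{Box}(h_{e_0})$ decides satisfiability. ∎

The RNN in this example only stores a formula and evaluates it once. The rest of the paper determines how far this gap extends.

## 4. The Questions Needed for a Sufficient State

We first set computation aside and ask which question networks retain enough information.

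### 4.1 Acyclic Composition

Draw an edge from question $i$ to question $j$ if $c_i$ depends on the answer to $j$. The convergence theorem of Schlegel et al. assumes that this graph is acyclic. In that case, the *depth* of a question is the number of vertices on the longest path starting from it. The depth of the network is the largest depth of a question.

A single GVF can look arbitrarily far ahead, so one might expect a small depth to be enough. Consider, however, the following time series, with parameters $D\ge2$ and $L\ge0$.

Let $A$ be the letter $\mathtt a$ followed by $L$ blanks, and let $B$ be the letter $\mathtt b$ followed by $L$ blanks. An episode contains $D$ independent blocks, each equal to $AB$ or $BA$ with probability $1/2$. It then shows the sign $(-1)^{\#\{BA\text{ blocks}\}}$, followed by $\bot$.

An RNN needs only counters, the running sign and the first letter of the current block. For $D=L=2^n$, the environment has size $\mathrm{poly}(n)$.

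**Theorem 1.** *In this environment, every sufficient acyclic question network with window $w\le L$ has depth at least $D$. The same bound holds for an acyclic network with window $w\le L$ that belongs to a faithful GVFN. There is no restriction on the number of questions, their precision, or the form of their cumulants.*

*Proof.* We show that each level of composition sees the running sign at most one block earlier (Parts 1 and 2), and then conclude (Part 3).

**Part 1:** *Each question discounts the two blocks equally.*

After a block the window is blank, and it is blank again after each subsequent $A$ or $B$. The product of $\gamma_j$ along $A$ is therefore a fixed number $\Gamma_j(A)$, and likewise for $B$. Along either $AB$ or $BA$ the product is $\Gamma_j=\Gamma_j(A)\Gamma_j(B)$.

**Part 2:** *For $1\le i\le D-d$, a question of depth at most $d$ has an answer after block $i$ that does not depend on the running sign.*

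By Lemma 1, the answers after block $i$ depend only on $i$ and the running sign $\sigma$. Write them as $V_i(\sigma)$. We use induction on $d$. The case $d=0$ is vacuous.

Let question $j$ have depth at most $d$, and let $1\le i\le D-d$. By induction, the questions of depth less than $d$ have sign-independent answers after block $i+1$. Their equations in (1) involve only one another. Applying these equations backward through block $i+1$ shows that their answers inside the block depend on the observed part of the block, but not on $\sigma$.

It follows that the discounted sum of the cumulants of question $j$ along a block $\beta\in\{AB,BA\}$ is a number $C_{j,i}(\beta)$ that does not depend on $\sigma$. Unrolling (1) through the block and using Part 1 gives

$$
V_i^{(j)}(\sigma)=\frac{C_{j,i}(AB)+C_{j,i}(BA)}2+\Gamma_j\,\frac{V^{(j)}_{i+1}(\sigma)+V^{(j)}_{i+1}(-\sigma)}2 .
$$

The right-hand side is unchanged when $\sigma$ is replaced by $-\sigma$.

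**Part 3:** *A network of depth less than $D$ loses the sign.*

By Part 2, the histories $AB$ and $BA$ have the same answers. They also have the same window. Yet any common sequence of $D-1$ further blocks leads to opposite final signs. This contradicts sufficiency. It also contradicts faithfulness, by Lemma 2, because the two histories conflict and have the same box. ∎

The failure is complete. Given the exact answers after the first block, together with all later blocks, no predictor guesses the final sign with probability above $1/2$.

For fixed $L$, the episode length is $T=2D(L+1)+2$, so the required depth is $\Omega(T)$. This order is optimal: the one-step compositions that compute the probabilities of all continuations within the episode have depth at most $T$. In the worst case, discounting and termination save only a constant factor in depth over PSR tests.

### 4.2 Composition with One Self-Loop

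The situation changes if a question can use its own next answer as an input to its cumulant.

**Theorem 2.** *Every environment of size $N$ has a sufficient network of two questions with window zero, whose only cycle is a self-loop. The answers are fixed-point numbers with $O(N^2)$ bits. On these numbers, the cumulants are computed by circuits of size $\mathrm{poly}(N)$.*

One question will be a clock. The other will be a fingerprint of the distribution of the future.

Let $p(x\mid z)$ be the probability of symbol $x$ under the uniform policy. It is a multiple of $2^{-2N}$. Extend $p$ to words by running $g$ and multiplying probabilities. Write $z\sim_t z'$ if $p(y\mid z)=p(y\mid z')$ for all words $y$ of length at most $T-t$.

For an odd prime $q$, reduction modulo $q$ is a ring homomorphism from the dyadic rationals to $\mathbb F_q$. We denote it by $[\cdot]$. We write $\langle\cdot\rangle$ for the representative in $\{0,\dots,q-1\}$ of an element of $\mathbb F_q$. The following lemma is proved in Appendix A.

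**Lemma 3.** *There are an odd prime $q=2^{O(N^2)}$, an element $\xi\in\mathbb F_q$, and positive integer weights $\omega(i,x)$ computed by a circuit of size $\mathrm{poly}(N)$, with the following property. Define $\varphi_T(z)=1$ and*

$$
\varphi_t(z)=1+\sum_x[p(x\mid z)]\;\xi^{\omega(t+1,x)}\,\varphi_{t+1}\big(g(z,x)\big)\quad\text{in }\mathbb F_q. \tag{2}
$$

*Then $\varphi_t(z)=\varphi_t(z')$ if and only if $z\sim_t z'$.*

*Proof of Theorem 2.* Both questions use the uniform policy.

The first question has cumulant one. Its continuation is zero on $\bot$ and one otherwise. After $t$ steps of an episode, $0\le t<T$, its answer is $T-t$.

The second question has continuation zero. Given the next symbol $x$ and the next answers $(v_1,v_2)$, its cumulant is

$$
c_2(x,v_1,v_2)=
\begin{cases}
\big\langle 1+\xi^{\omega(T,x)}\big\rangle & \text{if } x \text{ contains } \bot,\\[2pt]
\big\langle 1+\xi^{\omega(T-v_1,\,x)}\,[v_2]\big\rangle & \text{otherwise.}
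\end{cases}
$$

The second case is defined for integers $1\le v_1<T$ and for multiples $v_2$ of $2^{-2N}$ in $[0,q)$. We extend it to all real inputs by clamping and bilinear interpolation, which makes it Lipschitz. Repeated squaring gives a polynomial-size circuit.

Neither target uses the next answers on $\bot$. The Bellman network iteration therefore reaches its fixed point within $T$ iterations, despite the self-loop.

We claim that after $t$ steps, with memory $z$, the second answer is

$$
\nu_t(z)=\sum_x p(x\mid z)\,\big\langle 1+\xi^{\omega(t+1,x)}\varphi_{t+1}(g(z,x))\big\rangle. \tag{3}
$$

This real number is a multiple of $2^{-2N}$ in $[0,q)$. Reducing (3) modulo $q$ and comparing with (2) gives $[\nu_t(z)]=\varphi_t(z)$. The claim follows by backward induction on $t$, starting from $\varphi_T=1$.

The two answers thus determine $t$ and $\varphi_t(z)$. By Lemma 3, histories with equal answers have the same future. They therefore have the same next-observation probabilities and, by Lemma 1, the same answers after any further symbol. ∎

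## 5. The Cost of the State-Update Function

Theorem 2 shows that a short predictive state always exists. We can now characterize when it is always possible to maintain one efficiently.

**Theorem 3.** *For GVFNs with grounded questions, the following are equivalent.*

*(a) $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.*

*(b) Every environment of size $N$ has an exact two-unit GVFN of size $\mathrm{poly}(N)$, with window zero and cumulant circuits of size $\mathrm{poly}(N)$.*

*(c) Every time series of size $N$, whose episodes are deterministic after their first observation, has a faithful GVFN of size $\mathrm{poly}(N)$.*

*Proof.* Clearly (b) implies (c). We prove the other two implications.

**Part 1:** *(a) implies (b).*

Use the questions of Theorem 2. We show that their update and read-out can be computed in polynomial space, when the environment, $q$, $\xi$ and the circuit for $\omega$ are supplied as part of the input.

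Define matrices over $\mathbb F_q$, indexed by memories, by

$$
Q_i(z,z')=\sum_{x:\,g(z,x)=z'}[p(x\mid z)]\,\xi^{\omega(i,x)}.
$$

Unrolling (2) gives

$$
\varphi_t(z)=\sum_{t'=t}^{T}\ \sum_{z'}\big(Q_{t+1}\cdots Q_{t'}\big)(z,z'),
$$

where the empty product is the identity. An entry of $Q_i$ can be computed in polynomial space by enumerating symbols. To compute an entry of a product, split the product in half, enumerate the middle index, and recurse, as in Savitch (1970). The recursion has depth $O(\log T)$ and stores polynomially many bits at each level. Hence $\varphi_t(z)$ is computable in polynomial space, and by (3) so is $\nu_t(z)$.

Given a state $(s_1,s_2)$, set $t=T-s_1$ and search for a memory $z$ with $\varphi_t(z)=[s_2]$. If the state is correct, such a $z$ exists, and by Lemma 3 it is equivalent to the true memory. The read-out returns $P(o\mid z,a)$. On symbol $x$, the update returns

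$$
\big(T-t-1,\ \nu_{t+1}(g(z,x))\big),
$$

or the initial answers if $x$ contains $\bot$. These outputs are correct because possible symbols take equivalent memories to equivalent memories, and (3) is constant on equivalence classes. On invalid inputs the algorithm returns zero.

The output bits of this algorithm define a language in $\mathsf{PSPACE}$. By (a), they have polynomial-size circuits. Hard-wiring the environment and the constants gives (b).

**Part 2:** *(c) implies (a).*

Let $\mathcal L$ be decided by a polynomial-space machine. On inputs of length $\ell$, the machine halts within $2^n$ steps, for some polynomial $n=n(\ell)\ge\ell$.

Consider episodes that show a uniformly random $e\in\{0,1\}^\ell$, then $2^n$ blanks, then the bit $\mathbf 1[e\in\mathcal L]$, and then $\bot$. The memory holds a counter and a machine configuration, and advances the machine once per blank. This environment has size $\mathrm{poly}(\ell)$.

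By (c), it has a faithful GVFN of size $\mathrm{poly}(\ell)$. In particular, its window satisfies $w<2^n$ for large $\ell$. Let $h_e$ consist of $e$ followed by $w$ blanks.

If every input of length $\ell$ is in $\mathcal L$, a constant circuit suffices. Otherwise fix $e_0\notin\mathcal L$. For $e\notin\mathcal L$ we have $h_e\equiv h_{e_0}$, and for $e\in\mathcal L$ the two histories conflict. Lemma 2 gives

$$
e\notin\mathcal L\iff s(h_e)\in\mathrm{Box}(h_{e_0}).
$$

The right-hand side is decided by $w+1$ copies of $f$ and $2k$ comparisons. Thus $\mathcal L\in\mathsf{P/poly}$. ∎

The equivalence also explains why a complexity assumption appears. An unconditional superpolynomial lower bound for all faithful GVFNs would prove that $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$.

## 6. Investigating Networks that are Given the Correct Answers

Theorem 3 leaves several hopes open. The difficulty might lie only in computing the answers for the first time. It might disappear if we ask only for good average accuracy. It might also disappear if some state components are left unconstrained, an extension proposed by Schlegel et al. We examine these possibilities together.

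Let $F_K(i)\in\{0,1\}$ be a function of an $n$-bit key $K$ and an index $1\le i\le2^n$, computed by circuits of size $\mathrm{poly}(n)$. Let $M=M(n)$ be a polynomially bounded power of two. An episode consists of

$$
K,\quad 2^n\text{ blanks},\quad y_1,\dots,y_M,\quad 2^n\text{ blanks},\quad\bot,\qquad\text{where } y_i=F_K(i)
$$

and $K$ is uniformly random. The blanks serve only to clear the window.

An RNN predicts every $y_i$ by storing the key and a counter. It has $O(n)$ bits of state, and its size is bounded by a polynomial in $n$ that does not depend on $M$. It can also forecast any later $y_i$ with one evaluation of $F$, so such forecasts are cheap as auxiliary outputs.

We allow the GVFN $r=r(n)$ unconstrained bits, and make two assumptions.

**Assumption 2 (Pseudorandomness).** *Every family of circuits of size $2^r\,\mathrm{poly}(n)$ distinguishes $(y_1,\dots,y_M)$ from uniform bits with advantage $o(1)$.*

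If one-way functions secure against polynomial-size circuits exist, then so do pseudorandom functions secure against such circuits (Goldreich, Goldwasser, & Micali, 1986; Håstad, Impagliazzo, Levin, & Luby, 1999). One such $F$ satisfies Assumption 2 for every polynomially bounded $M$ and every $r=O(\log n)$. If $F$ is secure against circuits of size $2^{cn}$, the assumption holds with $r=\lfloor cn/2\rfloor$.

Write $G(u,x,v)$ for the vector of one-step targets, $G_j(u,x,v)=c_j(u,x,v)+\gamma_j(u,x)v_j$.

**Assumption 3 (Efficient Questions).** *The quantities $k,b,w$ are polynomially bounded in $n$. For some polynomial $R=R(n)$, the answers have magnitude at most $2^R$, and $G$ is $2^R$-Lipschitz in $v$ in the maximum norm. For every $\ell$, a circuit of size $\mathrm{poly}(n,\ell)$ evaluates $G$ to within $2^{-\ell}$ on $[-2^R,2^R]^k$, with inputs and outputs having $\ell$ fractional bits.*

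This assumption permits cycles, nonlinear composition and arbitrarily long prediction horizons.

Just before $y_1$, we give the agent the correct answers in its own number format. Each answer is clipped to the representable range and rounded to a neighbouring value by unbiased random rounding, so representable answers are unchanged. Call the resulting state $\tilde s$. The agent also keeps $r$ bits $\zeta$, which may be any function of $K$. It then makes guesses

$$
\hat y_i=\mathcal D_i(\tilde s,\zeta,y_1,\dots,y_{i-1}),
$$

where the $\mathcal D_i$ are arbitrary circuits of size $\mathrm{poly}(n)$. We do not require faithfulness, and the state need not remain predictive after this point.

**Theorem 4.** *Under Assumptions 1–3, suppose that the expected fraction of correct guesses is at least a constant $\alpha\in(1/2,1]$. Then*

$$
kb+r\ \ge\ \big(1-H(\alpha)-o(1)\big)\,M,
$$

*where $H$ is the binary entropy in bits.*

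*Proof.* We show that the questions compress the sequence efficiently (Part 1), which gives a statistical test (Part 2) that uniform bits cannot pass (Part 3).

**Part 1:** *The state $\tilde s$ can be sampled from $y$, without the key.*

Take $n$ large enough that $w<2^n$. After $y_M$ and $w$ further blanks, neither the window nor the future depends on $K$. By Lemma 1, the answers at that point form a fixed vector $v_{\rm end}$.

The preceding $M+w$ steps are deterministic given the history. On these steps, (1) reads

$$
V(h)=G\big(u(h),x,V(hx)\big).
$$

The symbols and windows involved contain only blanks and bits of $y$. We can therefore hard-wire $v_{\rm end}$ to $\ell$ fractional bits and run this recursion backward, clamping to $[-2^R,2^R]^k$ after each step.

One step turns an error $\eta$ into at most $2^R\eta+2^{-\ell}$. The final error is thus at most $2^{(R+1)(M+w)-\ell}$. Choose

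$$
\ell=(R+1)(M+w)+b+n+\lceil\log_2k\rceil .
$$

Changing one answer by $\eta$ changes the law of its rounding by at most $2^b\eta$ in total variation. We obtain a randomized polynomial-size circuit $\mathcal C$ such that, for every key, $\mathcal C(y)$ is within $2^{-n}$ of $\tilde s$ in total variation. This circuit outputs a $kb$-bit state on every input in $\{0,1\}^M$.

**Part 2:** *Accurate guesses give a test for the sequence.*

Given $y$, compute $\mathcal C(y)$. Try all $2^r$ values of $\zeta$, and accept with probability equal to the best fraction of correct guesses. This test has size $2^r\mathrm{poly}(n)$. It accepts the pseudorandom sequence with probability at least $\alpha-2^{-n}$.

Assumption 2 also applies to randomized circuits, since their coins can be fixed. The test therefore accepts uniform bits with probability at least $\alpha-o(1)$.

**Part 3:** *Uniform bits pass the test only if the state is large.*

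Let $y$ be uniform. For any fixed pair $(s,\zeta)$, the number of correct guesses is binomial with parameters $M$ and $1/2$. Let $Y$ be the largest fraction of correct guesses over all $2^{kb+r}$ pairs, and let $\mu=\mathbb E Y$. By Part 2, $\mu\ge\alpha-o(1)$.

For every $\lambda\ge0$, Jensen's inequality and bounding a maximum by a sum give

$$
e^{\lambda M\mu}\le\mathbb E\,e^{\lambda MY}\le2^{kb+r}\Big(\frac{1+e^\lambda}2\Big)^M .
$$

Optimizing over $\lambda$ yields $kb+r\ge(1-H(\mu))M$. The result follows because $H$ is continuous and decreasing on $[1/2,1]$. ∎

The proof applies along any subsequence of $n$. In particular, if $kb+r=o(M)$, then the accuracy is at most $1/2+o(1)$. Since $M$ can be an arbitrarily large polynomial, no fixed polynomial in the size of the RNN bounds the predictive state that is needed.

The bound is tight at $\alpha=1$. Take one GVF with cumulant $y_i/2$ and continuation $1/2$ on the bits. On other observations give it cumulant zero and continuation one, except that it terminates on $\bot$. Its answer before $y_1$ is the $M$-bit number $\sum_i y_i2^{-i}$. For perfect prediction, no efficient choice of questions does asymptotically better than writing down the whole sequence.

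The obstacle here is computational. The questions of Theorem 2 satisfy Assumption 3, and their answers determine all of $y$ using a number of bits bounded independently of $M$. For a sufficiently large polynomial $M$, no efficient predictor can extract this information.

## 7. Connections to Other Work on Predictive State

Most earlier results count states or predictions. Rivest and Schapire (1994) compare the number of states of an automaton with the number of inequivalent tests, which can be exponentially larger or smaller. Littman et al. (2001) show that a linear PSR needs no more predictions than there are latent states. The classes of $\equiv$ are, for time series, the causal states studied by Shalizi and Crutchfield (2001). More recently, Jenkinson Alvarez (2026) quantifies how much memory a learner needs beyond its present predictor. Our results allow questions about the entire future, and compare the result with the size of a recurrent circuit.

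The closest computational results show that value functions can be harder to represent than models. Dong et al. (2020) count linear pieces, Zhu, Huang, and Russell (2023) use constant-depth circuits, and Feng and Zhong (2023) obtain $\mathsf{NP}$-complete optimal values from simple models. These results concern the optimal values of a specified reward. They leave open whether other, easier predictions could serve as state. Our lower bounds range over all questions in the stated classes, Theorem 3 has a matching converse, and Theorem 4 applies even when the values are supplied.

Several proof ideas come from elsewhere. Section 3 adapts the observation that a canonical representation of functions decides unsatisfiability. This observation appears in work on obfuscation (Goldwasser & Rothblum, 2007), and is related to the study of complete invariants (Fortnow & Grochow, 2011). The blocks in Theorem 1 are motivated by the fact that long products of commutators vanish on triangular matrices (Mal'tsev, 1971). Appendix A uses the round-by-round isolation method of Agrawal, Gurjar, Korwar, and Saxena (2015); see also van Melkebeek and Prakriya (2019). Theorem 4 uses the incompressibility of pseudorandom sequences (Yao, 1982), with the Bellman recursion as the compressor.

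## 8. Discussion and Conclusions

We asked whether a small RNN can always be replaced by a small network of grounded predictions. For acyclic questions, it cannot. With one self-loop a short sufficient state always exists, but faithful networks can always be made small only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. For efficient questions, one-way functions give an obstacle even to average accuracy.

These results have limits. The environments are constructed examples, and they do not conflict with the benefits that Schlegel et al. observe in their experiments. The two-question network uses modular arithmetic and high precision, and we do not propose it for training. Theorem 3 does not exclude a network that keeps essential information in its prediction errors, although such a network is no longer relying on its predictions as state.

The results support keeping some state unconstrained. In Section 6, $n$ free bits are enough to hold the key and predict the sequence perfectly. Under exponential security, a small enough constant fraction of those bits leaves the predictor at chance, even alongside $o(M)$ bits of correct answers. A natural next step is to identify conditions on an environment under which predictions can replace most of an RNN's memory.

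## Appendix A. Proof of Lemma 3

We choose weights that isolate one distinguishing word for each inequivalent pair of memories (Parts 1–3), and then evaluate the resulting polynomials in a finite field (Part 4).

Number the symbols by positive integers below $\Lambda=4^N+1$. We use the fact that the $i$th prime is $O(i^2)$.

**Part 1:** *A graph of distinguishing words.*

Form a graph with layers $0,\dots,T$. Each layer contains all pairs $(z,z')$ of memories and one extra vertex $*$, so it has at most $\Lambda$ vertices. From $(z,z')$, an edge labelled $x$ leads to the following vertex of the next layer:

- $(g(z,x),g(z',x))$, if $p(x\mid z)=p(x\mid z')>0$;
- $*$, if $p(x\mid z)\ne p(x\mid z')$.

There is no edge if both probabilities are zero. From $*$, a single edge labelled $0$ leads to the next $*$. Distinct paths from the same vertex have distinct label sequences.

**Part 2:** *There are efficiently computable weights for which all lightest paths are unique.*

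An edge with label $x$ entering layer $i$ receives weight $\omega_j(i,x)$ in round $j$. For primes $q_1,q_2,\dots$ chosen below, set

$$
\omega_0(i,x)=\mathbf 1[x\ne0],\qquad
\omega_j(i,x)=Tq_j\,\omega_{j-1}(i,x)+\big(x\Lambda^i\bmod q_j\big).
$$

Label $0$ always has weight zero, and all other labels have positive weight. The residues along a path sum to less than $Tq_j$. Every $\omega_j$-lightest path between two vertices is therefore also $\omega_{j-1}$-lightest.

We choose $q_j$ so that $\omega_j$-lightest paths are unique between connected vertices at most $2^{j-1}$ layers apart. For such a pair of vertices, call its $\omega_{j-1}$-lightest paths *candidates*.

Each pair has at most $\Lambda$ candidates. For $j=1$, this holds because there are at most $\Lambda$ labels. For $j\ge2$, split a candidate at a fixed middle layer into two paths of length at most $2^{j-2}$. Both are lightest paths, so by induction the middle vertex determines the candidate.

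Give a path with labels $x_i$ the code $\sum_i x_i\Lambda^i<\Lambda^{T+1}$. Distinct candidates for the same pair have distinct codes. Over all pairs there are at most $(T+1)^2\Lambda^4$ differences of such codes, each with at most $(T+1)\log_2\Lambda$ prime factors. In total this excludes $2^{O(N)}$ primes, so some prime $q_j=2^{O(N)}$ divides none of the differences.

The sum of the residues along a path is congruent to its code modulo $q_j$. The candidates for each pair therefore have distinct $\omega_j$-weights, which completes the induction.

Take $\omega=\omega_J$ with $J=\lceil\log_2T\rceil+1$. These weights have $O(N^2)$ bits. With the primes hard-wired, they are computed by a circuit of size $\mathrm{poly}(N)$.

**Part 3:** *Inequivalent memories have different generating polynomials.*

For a word $y=x_{t+1}\cdots x_{t'}$, let $W_t(y)=\sum_{i=t+1}^{t'}\omega(i,x_i)$. Define

$$
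\Phi_{t,z}(X)=\sum_{0\le|y|\le T-t}p(y\mid z)\,X^{W_t(y)} .
$$

If $z\sim_t z'$, then $\Phi_{t,z}=\Phi_{t,z'}$.

Suppose that $z\not\sim_t z'$, and call a word in this sum *distinguishing* if $p(y\mid z)\ne p(y\mid z')$. Every distinguishing word has a shortest distinguishing prefix. Along that prefix, the one-step probabilities are equal and positive until the last symbol, where they differ. Padded with zeros, the prefix labels a path from $(z,z')$ in layer $t$ to $*$ in layer $T$. Conversely, removing the zeros from any such path gives a distinguishing word.

Let $y^*$ be the word of the unique lightest such path. Any other distinguishing word either has a different shortest distinguishing prefix or properly extends $y^*$. In both cases it is strictly heavier. The coefficient of $X^{W_t(y^*)}$ in $\Phi_{t,z}-\Phi_{t,z'}$ is therefore

$$
p(y^*\mid z)-p(y^*\mid z')\ne0 .
$$

**Part 4:** *One evaluation separates all inequivalent pairs.*

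There are at most $T4^N$ inequivalent triples $(t,z,z')$. For each, the coefficient from Part 3 is $2^{-2NT}$ times a nonzero integer of magnitude at most $2^{2NT}$. These integers have $2^{O(N)}$ prime factors in total. All the polynomials have degree at most $\Delta=T\max\omega=2^{O(N^2)}$.

We can therefore choose an odd prime $q=2^{O(N^2)}$ that exceeds $T4^N\Delta$ and divides none of these integers. Every difference polynomial remains nonzero over $\mathbb F_q$. Together they have fewer than $q$ roots, so some $\xi\in\mathbb F_q$ is a root of none of them.

Finally, splitting off the first symbol of each nonempty word shows that the values $\Phi_{t,z}(\xi)\in\mathbb F_q$ satisfy (2), with $\Phi_{T,z}=1$. They are therefore equal to $\varphi_t(z)$, which proves the lemma. ∎
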